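# On the worst-case welfare cost of price groups in an entry-exit gas market with a monopolistic seller

Claude

*Autonomous unpublished manuscript*

**Abstract** In the multilevel gas market model of Grimm et al. (2025), a monopolist serves buyers with linear demand and charges one price per group of exit nodes. The network operator chooses technical capacities that stay fixed over all periods $t\in T$. We ask how much welfare the grouping can cost, compared with nodal prices, if capacities are optimal in both regimes. We answer this for arbitrary networks, assuming that network costs vanish and that all balanced nominations within the capacities must be transportable. If demand intercepts agree within each group, every grouping retains at least $8/11$ of the nodal welfare, and this constant is sharp. If they agree across all exits, nodal prices are the best regime. For arbitrary intercepts and groups of at most $g$ exits, the worst-case welfare ratio is $\Theta(m(1+\ln(g/m)))$ with $m=\min\{g,|T|\}$. To achieve this, the operator may have to withhold capacity in order to force prices down. If only the realized nominations must be transportable, the ratio is unbounded already for two exits.

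**Keywords** Multilevel optimization · Gas markets · Market power · Price discrimination · Worst-case analysis

**Mathematics Subject Classification** 91B24 · 91A65 · 90C26 · 90C35

## 1 Introduction

In the European entry-exit system, the transmission system operator (TSO) announces technical capacities at the entry and exit nodes. Gas is then traded within these limits at a network-wide price. The TSO does not set this price, but if the seller has market power, the capacities influence it because they shape the demand that the seller faces.

Grimm et al. [6] model this interaction for a monopolistic seller. They partition the exits into price groups, with a uniform price and nodal prices as the extreme cases. In their computations, finer groups never lower welfare [6, Table 4]. This is surprising, since price discrimination classically cannot raise welfare if demand is linear and all markets are served [11, 13]. It leads to the question of this paper: *how much welfare can be lost by tying exits to a common price if the TSO adapts the technical capacities optimally?*

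We keep the linear demand of [6]. At the level of the TSO, we neglect network costs and use the *ex ante rule* of [7], under which every balanced nomination within the capacities must be transportable. The network and its flow model are arbitrary. In this setting we prove the following.

1. If the demand intercepts agree within each price group, as assumed in [6], every grouping achieves at least $8/11$ of the welfare of nodal prices. The constant is sharp (Theorem 3.2 and Example 3.3).
2. If all exits share one intercept in each period, no grouping beats nodal prices. Moreover, reducing capacities never raises welfare under a uniform price (Theorem 3.4).
3. For arbitrary intercepts, groups of at most $g$ exits, and $|T|$ periods, the worst-case ratio of nodal to grouped welfare is of exact order
$$m\Big(1+\ln\frac gm\Big),\qquad m=\min\{g,|T|\}$$
(Theorem 4.2).

The third result is the main one. It shows that technical capacities can be used against market power. With one period, a TSO that offers all available capacity can lose a factor of order $g$, whereas optimal withholding loses at most a factor of order $\ln g$. Since one capacity has to serve all periods, this advantage shrinks as $|T|$ grows. In the worst case it is gone for $|T|\ge g$.

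The model of [6] includes transport costs and uses the weaker *ex post rule*, under which only the realized nominations must be transportable. Our worst-case instances are valid under both rules, but our guarantees are not. Under the ex post rule, the welfare ratio is unbounded for two exits and one period (Proposition 5.1). We also prove that, for one period, nodal prices are the best regime in the unmodified model of [6] (Proposition 5.2).

Three strands of the literature are related. First, multilevel models of the entry-exit system with competitive traders are studied in [5, 7, 12]. The monopolist and the price groups were introduced in [6], where the pricing regimes are compared numerically.

Second, there is a large literature on third-degree price discrimination; see [1, 11, 13, 14]. Malueg [9] bounds welfare ratios under shape restrictions on demand. Profit ratios are bounded by the number of markets in [10], and by two for concave profits with common support in [4]. For constant marginal cost, the surplus bounds for concave demand in [2] yield our first result with $2/3$ in place of $8/11$. These contributions take the demand curves as given, while in our setting an upper-level player truncates them.

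Third, it is known that reshaping demand can lower a monopoly price. Equal-revenue markets are the main tool in [3]. Closest to our third result is Li [8], who characterizes how a platform should exclude consumers from a monopolist to maximize consumer surplus in a single market. Zou [15] regulates a monopolist through its own capacity instead. Our upper bound borrows the equal-revenue idea from [3, 8]. We are not aware of earlier worst-case welfare bounds for optimally chosen buyer capacities, or of results for capacities that are shared by several periods.

We state the model in Sect. 2. Equal intercepts are treated in Sect. 3 and arbitrary intercepts in Sect. 4. In Sect. 5 we discuss the ex post rule, and we conclude in Sect. 6.

## 2 The model

The network has entries $V_+$ and exits $V_-$, and $T$ is a finite set of periods. A partition $\mathcal P=\{V_1,V_2,\dots\}$ of $V_-$ describes the price groups. We write "nod" for the partition into singletons and "uni" for the partition with one group. The technical capacity of node $u$ is $K_u\ge0$. In contrast to [6], we allow an exit to be closed completely.

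### 2.1 The buyers and the seller

Exit $u$ has the inverse demand $a_{u,t}-b_{u,t}q$ in period $t$, with $a_{u,t},b_{u,t}>0$. Its gross surplus is $U_{u,t}(q)=a_{u,t}q-b_{u,t}q^2/2$. As in [6], buyers pay no booking fees. At the price $\pi$, exit $u$ therefore nominates
$$D_{u,t}(\pi)=\min\{K_u,\ (a_{u,t}-\pi)^+/b_{u,t}\}.$$
We set $D_{i,t}=\sum_{u\in V_i}D_{u,t}$.

Entry $v$ has the variable cost $c_v>0$ and the booking price $\varphi_v\ge0$. The seller's cost of supplying the total quantities $Q=(Q_t)_{t\in T}$ is
$$\Gamma(Q)=\min\Big\{\sum_{v\in V_+}\Big(\varphi_vB_v+c_v\sum_tq_{v,t}\Big):\ 0\le q_{v,t}\le B_v\le K_v,\ \sum_{v\in V_+}q_{v,t}=Q_t\Big\},$$
with $\Gamma(Q)=\infty$ if $Q$ cannot be supplied. This function is convex and polyhedral, and $\Gamma(0)=0$. Levels (ii) and (iii) of [6] amount to the problem
$$\max_\pi\ \sum_{t}\sum_i\pi_{i,t}D_{i,t}(\pi_{i,t})-\Gamma(Q)\quad\text{s.t.}\quad Q_t=\sum_iD_{i,t}(\pi_{i,t}),\ t\in T. \tag{1}$$
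A solution exists because prices can be restricted to $[0,\max_{u,t}a_{u,t}]$. We call it an *optimal response*. Note that raising a price always preserves feasibility in (1).

The welfare of exit nominations $q$ with totals $Q$ is
$$\sum_t\sum_{u\in V_-}U_{u,t}(q_{u,t})-\Gamma(Q).$$
It is the sum of the seller's profit and the consumer surpluses, all of which are nonnegative at an optimal response. If booking payments equal network costs, as required in [6], it is the TSO's objective.

Let $W^{\mathcal P}(K,\varphi)$ be the largest welfare of an optimal response. Our proofs apply to every optimal response, so this optimistic convention is not essential.

### 2.2 The TSO

A balanced nomination is *transportable* if the network admits a feasible flow for it, for instance in the sense of Constraints (6)–(9) in [6]. We suppose that the zero nomination is transportable. The first of our two assumptions is taken from [6] and is dropped in Sect. 4.

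**Assumption 2.1** In each period, all exits $u\in V_i$ of a price group have the same intercept $a_{u,t}=a_{i,t}$.

**Assumption 2.2** Transport costs and fixed network costs are zero. The TSO chooses $K$ from the set $\mathcal K$ of capacities for which every balanced nomination between $0$ and $K$ is transportable.

Without network costs, cost recovery forces all booking payments to vanish. An entry with a positive booking price is then unused and can be closed instead, so we take $\varphi=0$. In this case $\Gamma(Q)=\sum_t\gamma(Q_t)$, where $\gamma$ is the merit-order cost, and (1) decomposes by periods. We write
$$W^{\mathcal P}(K)=W^{\mathcal P}(K,0),\qquad \mathrm{OPT}^{\mathcal P}=\sup_{K\in\mathcal K}W^{\mathcal P}(K).$$
Our guarantees use only two properties of $\mathcal K$: it does not depend on $\mathcal P$, and it is closed under reducing capacities.

Our examples are *stars* whose center is the only entry and has variable cost $c$. Unless stated otherwise, the pressure bounds are so wide that only the flow bounds of the pipes restrict transport. A star is *ample* if these bounds exceed all demands at the price $c$.

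## 3 Equal intercepts

### 3.1 The sharp constant

We first describe the seller's optimal response.

**Lemma 3.1** *Suppose Assumption 2.1 holds, and let $q$ be the exit nominations of an optimal response to $(K,\varphi)$. Then there is $\lambda\in\partial\Gamma(Q)$ with the following property. For every group $i$ and period $t$, with $A=a_{i,t}-\lambda_t$, there is $x\in[0,A^+/2]$ such that $q_{u,t}=\min\{K_u,x/b_{u,t}\}$ for all $u\in V_i$ and*
$$\kappa\ge(A-2x)\sigma,\qquad\text{where}\quad\kappa=\sum_{u\in V_i:\ b_{u,t}K_u\le x}K_u,\quad\sigma=\sum_{u\in V_i:\ b_{u,t}K_u>x}\frac1{b_{u,t}}. \tag{2}$$
*If $V_i=\{u\}$, then $q_{u,t}=\min\{K_u,A^+/(2b_{u,t})\}$.*

*Proof* At the price $a_{i,t}-x$ with $x\ge0$, the group buys $d(x)=\sum_{u\in V_i}\min\{K_u,x/b_{u,t}\}$. For $0\le y\le\sum_{u\in V_i}K_u$, let $\xi(y)$ be the smallest $x$ with $d(x)=y$. Since $d$ is concave, $\xi$ is convex. It is also strictly increasing and piecewise linear. The largest revenue from selling $y$ is $y(a_{i,t}-\xi(y))$, which is strictly concave and piecewise quadratic.

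In terms of the group quantities, (1) is thus a concave, piecewise quadratic maximization problem over a polyhedron. Its optimality conditions give $\lambda\in\partial\Gamma(Q)$ such that each group quantity $y$ maximizes $y(A-\xi(y))$. This proves the last claim.

Set $x=\xi(y)$. Then $x$ maximizes $(A-x)d(x)$ over $x\ge0$. If $y=0$, then $x=0$. If $y>0$, then $A>0$, and $(A-x)d(x)$ is the product of $(A-x)x$ and the positive, nonincreasing function $d(x)/x$. Hence $x\le A/2$. Finally, the right derivative at $x$ equals $(A-x)\sigma-(\sigma x+\kappa)$ and is nonpositive, which is (2). $\square$

Inequality (2) says that the seller raises the price above the nodal level only if enough demand is capped. Capped demand is served in full and creates welfare, which limits the loss. To quantify this, we add a multiple of a variational inequality to the welfare, a technique known from the price of anarchy of congestion games.

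**Theorem 3.2** *Suppose Assumption 2.1 holds. For all capacities $K$ and all booking prices $\varphi$,*
$$W^{\mathcal P}(K,\varphi)\ge\tfrac8{11}\,W^{\rm nod}(K,\varphi).$$
*If Assumption 2.2 holds as well, then $\mathrm{OPT}^{\mathcal P}\ge\frac8{11}\mathrm{OPT}^{\rm nod}$.*

*Proof* Let $q$ and $q'$ be the nominations under $\mathcal P$ and under nodal prices, with totals $Q$ and $Q'$. Take $\lambda$ from Lemma 3.1 for $q$. For each pair $(u,t)$ we drop the indices and write
$$A=a-\lambda_t,\qquad y=bq,\qquad z=bq',\qquad w(s)=As-s^2/2.$$
Set $\rho=\lambda^\top Q-\Gamma(Q)$. Since $\lambda\in\partial\Gamma(Q)$ and $\Gamma(0)=0$, we have $\rho\ge0$ and $\lambda^\top Q'-\Gamma(Q')\le\rho$. Summing over all pairs gives
$$W^{\mathcal P}=\rho+\sum w(y)/b,\qquad W^{\rm nod}\le\rho+\sum w(z)/b. \tag{3}$$

The vector $q'$ maximizes $\sum(a-bq')q'-\Gamma(Q')$ subject to the capacities. Moving from $q'$ towards $q$ and using the convexity of $\Gamma$ yields
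$$\sum(a-2bq')(q'-q)\ge\Gamma(Q')-\Gamma(Q)\ge\lambda^\top(Q'-Q).$$
Thus $\sum(A-2z)(z-y)/b\ge0$, and therefore
$$W^{\rm nod}\le\rho+\sum F/b,\qquad F=w(z)+\tfrac12(A-2z)(z-y).$$
By (3), it suffices to show for each group and period that
$$\Delta=\sum_{u\in V_i}\Big(\tfrac{11}8w(y)-F\Big)\Big/b\ \ge0.$$

If $A\le0$, then $y=0$ and $F=\frac32(Az-z^2)\le0$ at every exit of the group. So let $A>0$, and take $x\le A/2$ from Lemma 3.1.

If $bK_u\le x$, then $z\le y=bK_u\le A/2$, so $F\le w(z)\le w(y)$. Such an exit contributes at least $\frac38w(y)/b\ge\frac38K_u(A-x/2)$ to $\Delta$.

If $bK_u>x$, then $y=x$, and maximizing over $z$ gives
$$F=\Big(\tfrac32A+x\Big)z-\tfrac32z^2-\tfrac12Ax\le\tfrac38A^2+\tfrac16x^2.$$
Combining both cases with (2), we obtain
$$\Delta\ge\sigma\Big[\tfrac38(A-2x)\Big(A-\frac x2\Big)+\tfrac{11}8\Big(Ax-\frac{x^2}2\Big)-\tfrac38A^2-\tfrac16x^2\Big]=\frac{\sigma x(21A-23x)}{48}\ge0.$$
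The second claim follows by taking the supremum over $\mathcal K$. $\square$

The TSO cannot improve the constant by adapting the capacities.

**Example 3.3** Consider one period and a star with two exits and flow bounds $1$. Let $a=c+1$, $b_1=1$, and $b_2=\delta\le1/2$. With exit capacities $1$ and entry capacity $2$, nodal prices give $q=(1/2,1)$ and the welfare $11/8-\delta/2$.

Now take any capacities and an optimal uniform price $a-x$ whose nominations are transportable, so that $q_2\le1$. If $x\le\delta$, then $Q\le1+\delta$. If $x>\delta$, exit 2 is at its capacity and stays there after a small price increase. The right derivative of the profit with respect to the price is then at least $Q-1$, so $Q\le1$. Each unit sold creates welfare at most $1$. Hence $\mathrm{OPT}^{\rm uni}\le1+\delta$, and the ratio tends to $8/11$ as $\delta\to0$.

### 3.2 One intercept for all exits

In the test instances of [6], all exits share one intercept per period. Price discrimination then causes no misallocation among the exits. Its only effect is that capped buyers no longer drive up the price for the others.

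**Theorem 3.4** *Suppose that $\varphi=0$ and that $a_{u,t}=a_t$ for all exits and periods.*

(a) *$W^{\mathcal P}(K)\le W^{\rm nod}(K)$ holds for all $\mathcal P$ and $K$. Under Assumption 2.2, this gives $\frac8{11}\mathrm{OPT}^{\rm nod}\le\mathrm{OPT}^{\mathcal P}\le\mathrm{OPT}^{\rm nod}$.*

(b) *$W^{\rm uni}(K)$ is nondecreasing in every capacity.*

*Proof* We fix a period and use the standard welfare comparison of [14]. Let $q'$ be the demand at a single price $p$ under capacities $K'$ with cost function $\gamma'$, and suppose that $p\ge\lambda'$ for some $\lambda'\in\partial\gamma'(Q')$. Then every $0\le q\le K'$ with $Q\le Q'$ satisfies
$$\Big(\sum_uU_u(q_u)-\gamma'(Q)\Big)-\Big(\sum_uU_u(q'_u)-\gamma'(Q')\Big)\le(p-\lambda')(Q-Q')\le0. \tag{4}$$

(a) Let $(q,\lambda)$ and $(q',\lambda')$ be given by Lemma 3.1 for $\mathcal P$ and for nodal prices. Then
$$q_u\le\min\Big\{K_u,\frac{(a-\lambda)^+}{2b_u}\Big\},\qquad q'_u=\min\Big\{K_u,\frac{(a-\lambda')^+}{2b_u}\Big\}.$$
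If $Q>Q'$, the monotonicity of $\partial\gamma$ gives $\lambda\ge\lambda'$ and thus $q\le q'$, a contradiction. Hence $Q\le Q'$. The case $Q'=0$ is trivial. Otherwise $q'$ is the demand at the price $(a+\lambda')/2\ge\lambda'$, and (4) applies.

(b) Let $K\le K'$, with optimal quantities $Q$ and $Q'$. In the notation of Lemma 3.1, the left derivative of the revenue at $y\in(0,Q]$ is
$$a-\xi(y)-y\Big/\sum_{u:\ b_uK_u\ge\xi(y)}\frac1{b_u}.$$
Passing to $K'$ does not increase $\xi(y)$ and can only enlarge the index set of the sum. It also does not increase the marginal cost at $y$. The left derivative of the strictly concave profit therefore does not decrease, so $Q'\ge Q$. If $Q'>0$, the price under $K'$ is at least $\lambda'$ by Lemma 3.1. Since $\gamma\ge\gamma'$, the claim follows from (4). $\square$

**Remark 3.5** Intermediate groupings are not ordered. Add a third exit with the same intercept, slope $b_3=1/2$, and flow bound $1$ to Example 3.3, and let $\delta<1/18$. With exit capacities $1$ and entry capacity $3$, a uniform price gives $x=1/3$ and the welfare $11/6-\delta/2$. With the groups $\{1,2\}$ and $\{3\}$, the argument of Example 3.3 bounds the welfare by $1+\delta+3/4$, which is smaller. Splitting a price group can thus lower the optimal welfare.

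## 4 Arbitrary intercepts

We now drop Assumption 2.1 and keep $\varphi=0$. Problem (1) is no longer concave, and the monotonicity in Theorem 3.4(b) fails badly.

To describe instances on a star, we use
$$A_{u,t}=a_{u,t}-c,\qquad\omega_{u,t}=\frac{A_{u,t}^2}{4b_{u,t}},\qquad d_{u,t}=\frac{4\omega_{u,t}}{A_{u,t}}.$$
Any positive $A_{u,t}$ and $\omega_{u,t}$ determine a linear demand. If the exit is uncapped, $d_{u,t}$ is its demand at the price $c$. Its nodal monopoly price is $c+A_{u,t}/2$, which yields the profit $\omega_{u,t}$ and the welfare $3\omega_{u,t}/2$.

**Example 4.1** Consider one period, a uniform price, and an ample star with exits $1,\dots,g$. Let $\varepsilon=1/(10g)$, $A_u=\varepsilon^u$, $\omega_1=2$, and $\omega_u=1$ for $u\ge2$.

Suppose first that no capacity binds. If $j\ge2$ is the last exit that buys, the profit is at most $1+8\varepsilon g<2$. The seller therefore serves only exit 1, and the welfare is $3$. Nodal prices give $3(g+1)/2$.

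Now let $K_u=1/(2A_u)$ for all $u<g$. A price of at least $c+A_g$ earns less than $1/(2(1-\varepsilon))<\omega_g$, so the seller chooses a lower one. Every exit $u<g$ then buys $K_u\le d_u/8$ and creates welfare at least $15/32$. Withholding has raised the welfare from $3$ to at least $15(g-1)/32$.

Our main result determines how far this effect reaches.

**Theorem 4.2** *Suppose Assumption 2.2 holds. Let $g\ge1$ and $m=\min\{g,|T|\}$.*

(a) *For every instance and every partition $\mathcal P$ into groups of at most $g$ exits,*
$$\mathrm{OPT}^{\rm nod}\le m\Big(9+86\ln\frac gm\Big)\,\mathrm{OPT}^{\mathcal P}.$$

(b) *For all $g$ and $|T|$, there is an instance on an ample star with $g$ exits such that*
$$\mathrm{OPT}^{\rm nod}\ge\frac m{1300}\Big(1+\ln\frac gm\Big)\,\mathrm{OPT}^{\rm uni}>0.$$

We have not optimized the constants.

### 4.1 The upper bound

Fix $\bar K\in\mathcal K$. Let $q^*$ maximize welfare among all balanced nominations within $\bar K$, and let $W^*$ be its welfare. Clearly $W^{\rm nod}(\bar K)\le W^*$. By the optimality conditions, there are prices $\lambda_t\in\partial\gamma(Q^*_t)$ such that $q^*_{u,t}$ is the demand at $\lambda_t$ under $\bar K$.

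The function $r_t(Q)=\lambda_tQ-\gamma(Q)$ is concave, vanishes at $0$, and is maximal at $Q_t^*$. It is therefore nonnegative and nondecreasing on $[0,Q^*_t]$. In terms of the *markups* $x_i=\pi_{i,t}-\lambda_t$, the profit in period $t$ is
$$\sum_ix_iD_{i,t}(\lambda_t+x_i)+r_t(Q_t). \tag{5}$$
The next lemma lets us treat the groups separately, although they are coupled by the cost and (1) is not concave.

**Lemma 4.3** *Let $K\le\bar K$ agree with $\bar K$ at the entries, and let $x_i$ be the markups of an optimal response to $K$ in period $t$. Then*
$$xD_{i,t}(\lambda_t+x)\le x_iD_{i,t}(\lambda_t+x_i)\quad\text{for all } i \text{ and all } 0\le x\le x_i.$$

*Proof* Suppose that some $i$ and $x$ violate the inequality, and lower $x_i$ to $x$. Total sales do not decrease. If they are now at most $Q_t^*$, then $r_t$ does not decrease, and (5) increases strictly.

Otherwise, multiply all negative markups by a common factor $\theta\in[0,1]$. For $\theta=0$, all prices are at least $\lambda_t$, so total sales are at most $Q_t^*$. By continuity, some $\theta$ gives total sales of exactly $Q_t^*$. These prices are feasible and maximize $r_t$. The nonpositive terms in (5) of the groups with negative markups do not decrease. Again (5) increases strictly, which contradicts optimality. $\square$

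*Proof of Theorem 4.2(a)* In this proof, let $A_{u,t}=a_{u,t}-\lambda_t$. For each group $i$, period $t$, and integer $j$, define a *class* and its *weight* by
$$V_{i,t,j}=\{u\in V_i:\ 2^j<A_{u,t}\le2^{j+1}\},\qquad R_{i,t,j}=2^j\sum_{u\in V_{i,t,j}}q^*_{u,t}.$$
For fixed $i$ and $t$, at most $g$ weights are positive. We have $U_{u,t}(q^*_{u,t})-\lambda_tq^*_{u,t}\le A_{u,t}q^*_{u,t}$, and $q^*_{u,t}=0$ if $A_{u,t}\le0$. Hence
$$W^*\le\sum_tr_t(Q_t^*)+2\sum_{i,t,j}R_{i,t,j}. \tag{6}$$

Note that $q^*_{u,t}\le A_{u,t}/b_{u,t}$. If all exits $u\in V_{i,t,j}$ have capacity at least $q^*_{u,t}$, each of them thus buys at least $q^*_{u,t}/2$ at the markup $2^{j-1}$. In that case,
$$2^{j-1}D_{i,t}(\lambda_t+2^{j-1})\ge R_{i,t,j}/4. \tag{7}$$
Let $R^{(k)}_{i,t}$ be the $k$th largest weight of group $i$ in period $t$, and set
$$M_{i,t}=R^{(1)}_{i,t},\qquad L_i=\max_{t,k}\ kR^{(k)}_{i,t}.$$

*Step 1: no withholding.* Let $K=\bar K$. With zero markups, the seller earns $r_t(Q^*_t)$ in period $t$. Alternatively, it can use the markup in (7) for the heaviest class of each group, and the markup zero for groups without a class of positive weight. This earns at least $\sum_iM_{i,t}/4$. Since welfare is at least profit,
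$$\sum_tr_t(Q_t^*)\le W^{\mathcal P}(\bar K),\qquad\sum_{i,t}M_{i,t}\le4W^{\mathcal P}(\bar K). \tag{8}$$

*Step 2: withholding.* For each group with $L_i>0$, choose a period $t=t_i$ and a number $k_i$ that attain $L_i$, and let $R_i=L_i/k_i$. Let $J$ contain the indices of the $k_i$ heaviest classes in this period, and let $j_0=\min J$. For $u\in V_i$, set
$$K_u=\begin{cases}q^*_{u,t},&u\in V_{i,t,j_0},\\[2pt] \dfrac{R_i}{16R_{i,t,j}}\,q^*_{u,t},&u\in V_{i,t,j},\ j\in J\setminus\{j_0\},\\[4pt] 0,&\text{otherwise.}\end{cases}$$
All other capacities remain as in $\bar K$. Then $K\le\bar K$, so $K\in\mathcal K$. A class $j\in J\setminus\{j_0\}$ now has the total capacity $2^{-j}R_i/16$.

At a markup $x>2^{j_0+1}$ in period $t_i$, only classes $j\in J\setminus\{j_0\}$ with $2^{j+1}>x$ buy. Therefore
$$xD_{i,t}(\lambda_t+x)\le\frac{xR_i}{16}\sum_{j\in J:\ 2^{j+1}>x}2^{-j}<\frac{R_i}4.$$
By (7) and Lemma 4.3, the optimal markup of group $i$ in period $t_i$ is at most $2^{j_0+1}$.

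Consider an exit $u$ in a class $j\in J$ with $j\ge j_0+2$. The markup is at most $A_{u,t}/2$, and $b_{u,t}K_u\le A_{u,t}/16$. By buying $K_u$, this exit secures a consumer surplus of at least
$$K_u\Big(\frac{A_{u,t}}2-\frac{A_{u,t}}{32}\Big)\ge\frac{15}{32}\,2^jK_u.$$
The consumer surplus of the class is thus at least $15R_i/512\ge R_i/35$. There are at least $k_i-2$ such classes, so
$$\sum_i(k_i-2)^+R_i\le35\,W^{\mathcal P}(K).$$
Since $L_i\le(k_i-2)^+R_i+2M_{i,t_i}$, we conclude with (8) that
$$\sum_iL_i\le43\,\mathrm{OPT}^{\mathcal P}. \tag{9}$$

*Step 3: summation.* We bound the $m$ largest weights by $M_{i,t}$, and the $k$th largest by $L_i/k$ for $m<k\le g$. This gives
$$\sum_jR_{i,t,j}\le mM_{i,t}+L_i\ln(g/m).$$
Since $m=|T|$ or $m=g$, we have $|T|\ln(g/m)=m\ln(g/m)$. Now (6), (8), and (9) yield
$$W^{\rm nod}(\bar K)\le W^*\le\Big(1+8m+86\,m\ln\frac gm\Big)\mathrm{OPT}^{\mathcal P}.$$
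Taking the supremum over $\bar K\in\mathcal K$ completes the proof. $\square$

**Remark 4.4** The proof is constructive: the better of $\bar K$ and $K$ achieves the guarantee, even against $W^*$. Moreover, (6) and (8) alone give $W^*\le(1+8g)W^{\mathcal P}(\bar K)$. Without withholding, the loss is therefore at most of order $g$, and Example 4.1 attains this order.

### 4.2 The lower bound

Step 2 tunes the capacities of each group to a single period. One might hope to do better by tuning different exits to different periods. The following construction prevents this. Each exit is a high-value buyer in some periods, and if its capacity is useful in any other period, it tempts the seller to charge a high price in these ones. A Hadamard matrix spreads these conflicts so evenly that the TSO cannot avoid them.

*Proof of Theorem 4.2(b)* For $g=1$ the two regimes coincide, so let $g\ge2$. Let $h$ be the largest power of two with $h\le\min\{|T|,g/2\}$, and set
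$$s=\big\lfloor\sqrt{g/(2h)}\big\rfloor\ge1,\qquad n=2hs^2\le g,\qquad\ell=2hs,\qquad N=\ell+n,\qquad\varepsilon=\frac1{5nN^2}.$$
We use $n$ exits, labeled $\ell+1,\dots,N$, and the periods $1,\dots,h$. All other exits and periods get intercepts below $c$ and never trade.

Let $H$ be a Hadamard matrix of order $h$. Stacking $H$ and $-H$ gives a $2h\times h$ matrix with entries $\pm1$. Its columns are orthogonal, and each contains exactly $h$ entries $+1$. Split the labels into $s^2$ blocks of $2h$ consecutive integers. Within each block, assign a different row $(\chi_{u,t})_t$ of the stacked matrix to each exit $u$.

We call the pair $(u,t)$ *regular* if $\chi_{u,t}=1$ and *premium* otherwise. Its demand is given by
$$(A_{u,t},\omega_{u,t})=\begin{cases}\big(\varepsilon^{u+t},\ 1/u\big),&(u,t)\text{ regular},\\ \big(1,\ 1/(\ell u)\big),&(u,t)\text{ premium}.\end{cases}$$

*Nodal prices.* The blocks end at the labels $2hk$ for $k=s+1,\dots,s+s^2$. Each block contains $h$ regular exits in every period. Nonbinding capacities therefore give
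$$\mathrm{OPT}^{\rm nod}\ge\frac{3h}2\sum_{k=s+1}^{s+s^2}\frac1{2k}\ge\frac{3h}4\ln\frac{s^2+s+1}{s+1}\ge\frac{3h}8\ln(s+1), \tag{10}$$
where we used $(s^2+s+1)^2\ge(s+1)^3$.

*Uniform price.* We show that $W^{\rm uni}(K)\le27$ for all entry and exit capacities $K$. Fix an optimal response with prices $c+x_t$ and period profits $\Pi_t$. Let $S_{u,t}=U_{u,t}(q_{u,t})-cq_{u,t}$ be the welfare of the pair $(u,t)$. At the price $c+A_{u,t}/2$, the seller would earn
$$e_{u,t}=\min\{A_{u,t}K_u/2,\ \omega_{u,t}\}$$
from exit $u$. Since $S_{u,t}$ is at most $A_{u,t}K_u$ and at most $2\omega_{u,t}$, we have
$$S_{u,t}\le2e_{u,t}. \tag{11}$$

Let $T'$ be the set of periods in which some regular exit buys. For $t\in T'$, let $j_t$ be the largest label of such an exit, so that $0\le x_t<A_{j_t,t}$. Exit $j_t$ yields a profit of at most $1/j_t$. Every other buyer $u$ has $x_t\le\varepsilon A_{u,t}$ and yields at most $x_td_{u,t}\le4\varepsilon$. Hence
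$$\Pi_t\le\frac1{j_t}+4\varepsilon n<\frac1{j_t}+\frac1{N^2}<\frac1{j_t-1}\le\min\Big\{\frac1\ell,\frac2{j_t}\Big\},\qquad t\in T'. \tag{12}$$

If $(u,t)$ is premium, or regular with $u<j_t$, then $A_{u,t}/2>x_t$. Raising the price to $c+A_{u,t}/2$ is feasible for every entry capacity. For $t\in T'$, optimality thus implies
$$e_{u,t}\le\Pi_t\quad\text{for regular }(u,t)\text{ with }u<j_t,\qquad\sum_{u:\ (u,t)\text{ premium}}e_{u,t}\le\Pi_t. \tag{13}$$

We call a regular pair *closed* if $K_u<\varepsilon d_{u,t}$, *tuned* if $\varepsilon d_{u,t}\le K_u<d_{u,t}$, and *open* otherwise. For regular pairs, $d_{u,t}=4/(u\varepsilon^{u+t})$. Each exit is therefore tuned in at most one period.

By (11), three kinds of pairs contribute little:

- The premium pairs contribute at most $2hn/\ell^2=1$.
- The closed pairs contribute at most $4\varepsilon nh\le1$.
- The pairs $(j_t,t)$ contribute at most $2h/\ell\le1$.

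Every remaining pair with positive sales is regular, is not closed, and has $t\in T'$ and $u<j_t$. It cannot be open, since then $e_{u,t}=1/u\ge1/(j_t-1)$, contrary to (12) and (13). It is therefore tuned.

Let $X$ be the set of exits that occur in the remaining pairs. We may assume that $X\ne\emptyset$, and thus $T'\ne\emptyset$. Let $X_1\subseteq X$ contain the exits that are premium in at least $|T'|/4$ periods of $T'$, and let $X_2=X\setminus X_1$.

Every $u\in X$ is tuned in some period, so $K_u\ge4/u$. Consequently, $e_{u,t}=1/(\ell u)$ whenever $(u,t)$ is premium. By (12) and (13),
$$\sum_{u\in X:\ (u,t)\text{ premium}}\frac1u\le\ell\,\Pi_t\le1,\qquad t\in T'.$$
Summing over $T'$ gives $\sum_{u\in X_1}1/u\le4$. Each exit is tuned only once, so the remaining pairs with $u\in X_1$ contribute at most $8$.

Every $u\in X_2$ satisfies $\sum_{t\in T'}\chi_{u,t}>|T'|/2$. By orthogonality, each block $B$ satisfies
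$$\sum_{u\in B}\Big(\sum_{t\in T'}\chi_{u,t}\Big)^2=2h|T'|.$$
A block thus contains at most $8h/|T'|$ exits of $X_2$. Since $\ell\ge2h$, the labels below $j_t$ meet at most $j_t/(2h)$ blocks. In period $t$, at most $4j_t/|T'|$ remaining pairs therefore have $u\in X_2$. By (11)–(13), each of them contributes at most $2\Pi_t\le4/j_t$. Summing over $T'$ gives at most $16$.

In total, $W^{\rm uni}(K)\le3+8+16=27$. Together with (10), this shows
$$\mathrm{OPT}^{\rm nod}\ge\frac{h\ln(s+1)}{72}\,\mathrm{OPT}^{\rm uni},$$
and $\mathrm{OPT}^{\rm uni}>0$ because the seller can make a positive profit.

Finally, $m/4<h\le m$ and $g/h<2(s+1)^2$. Hence
$$1+\ln(g/m)\le1+\ln2+2\ln(s+1)\le4.5\ln(s+1).$$
The claim follows from $72\cdot4\cdot4.5<1300$. $\square$

## 5 The ex post rule

Under the ex post rule of [6], the TSO may choose any capacities for which the realized nominations are transportable. Example 3.3 and Theorem 4.2(b) remain valid. The former uses only the transportability of the realized nominations, and the latter bounds $W^{\rm uni}(K)$ for all $K$. The guarantees, however, do not extend to arbitrary networks.

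**Proposition 5.1** *Under the ex post rule, the ratio of the optimal welfare with nodal prices to that with a uniform price is unbounded. This already holds for one entry, two exits with a common intercept, one period, and no network costs.*

*Proof* Let $\nu\ge1$. Take a star with large flow bounds in which both exit pressures are fixed to the same value. The pressure loss equations of [6] then require $\Lambda_1q_1^2=\Lambda_2q_2^2$. We choose pipe coefficients with $\Lambda_1=\nu^2\Lambda_2$, so that transportability means $q_2=\nu q_1$.

Let $a=c+1$, $b_1=1$, and $b_2=1/(2\nu)$. Under nodal prices and a large entry capacity, the exit capacities $(1/2,\nu/2)$ are used in full. The outcome is transportable and has welfare at least $7\nu/16$.

Under a uniform price $a-x$, a transportable outcome with $Q>0$ has $x\ge q_1>0$, and thus $x/b_2\ge2\nu q_1>q_2$. Exit 2 is therefore at its capacity and stays there after a small price increase. As in Example 3.3, this implies $Q\le1$, so the welfare is at most $1$. $\square$

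Two positive statements remain.

**Proposition 5.2** *Consider the ex post rule.*

(a) *Take the model of [6] with its Assumptions 2.1 and 2.2, including transport costs and cost recovery, and let $|T|=1$. Every welfare value that is attainable with some price groups is also attainable with nodal prices.*

(b) *Suppose that there is one entry, that network costs vanish, and that all exits share one intercept in each period. Suppose also that reducing exit quantities, together with the matching entry quantity, preserves transportability. Then the optimal welfare with a uniform price is at least $8/11$ of that with nodal prices.*

*Proof* (a) Take a feasible outcome $q$, with $\lambda$, $A$, and $x$ as in Lemma 3.1. In [6], all exit capacities are positive. Replace $K_u$ by $q_u$ at every exit with $q_u>0$, and keep all other decisions of the TSO.

If $q_u>0$, then $q_u\le x/b_u\le A/(2b_u)$. If $q_u=0$, then $x=0$, so $\kappa=0<\sigma$, and (2) gives $A\le0$. In both cases, $q_u$ maximizes $(A-b_uy)y$ over all $y\ge0$ within the new capacity. Since $\lambda\in\partial\Gamma(Q)$, the old nominations and entry bookings are optimal for the seller under nodal prices. Flows, booking payments, network costs, and welfare are unchanged.

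(b) Take capacities whose nodal outcome $q'$ is transportable, and let $q$ be the uniform-price outcome for the same capacities. The proof of Theorem 3.4(a) shows that $Q_t\le Q'_t$ for all $t$. In each period, both outcomes are the demand at a single price, so $q\le q'$. Hence $q$ is transportable, and Theorem 3.2 applies. $\square$

## 6 Conclusion

For linear demand, vanishing network costs, and the ex ante rule, we determined the worst-case welfare cost of price groups. The assumption of equal intercepts, which [6] makes to obtain a tractable reformulation, also decides the economics of the model. With it, grouping costs at most $3/11$ of the nodal welfare. Without it, the worst-case ratio is of order $m(1+\ln(g/m))$, and the TSO may have to withhold capacity even in an uncongested network.

The effect of network costs on the optimal values remains open. Theorem 3.2 covers arbitrary fixed booking prices, but the prices that recover the network costs differ between the pricing regimes. We have also not determined the exact constants in Theorem 4.2.
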